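\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cl}{\mathcal{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pto}{\rightharpoonup}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ue}{ue}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\fue}{f^{\mathrm{ue}}}
\newcommand{\PRE}{\mathsf{PRE}}
\newcommand{\sPRE}{\mathsf{sPRE}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\LO}{\mathsf{LO}}
\newcommand{\sLO}{\mathsf{sLO}}
\newcommand{\Tot}{(\mathit{Tot})}
\newcommand{\Surj}{(\mathit{Surj})}

\title{Exact Definability Criteria for Nine Functional Properties\\ over Arbitrary Classes of Flows}
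\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal-temporal language $L_{T\times W}$ is interpreted in frames whose temporal flows are linked by any number of partial functions. Burrieza recently determined which of nine properties of these functions are definable over five order types. We solve this problem over every class of flows, for both the standard and the strict reading of the temporal operators. Totality and surjectivity are definable by one formula exactly when the diameters of the flows have a common finite bound. They are definable by a set of formulas exactly when, in each flow, some temporal formula is satisfiable that bounds the diameter within the class. They are definable with infinite conjunctions exactly when all flows are connected. The three conditions are distinct, and the second depends on the reading. The other seven properties are definable only over degenerate classes, which we list. We then go beyond the nine properties. For every elementary class of flows closed under connected components, and so for each of the five order types, we characterise all definable elementary properties by two closure conditions on single functions.
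\end{abstract}

\section{Introduction}

This paper concerns the language $L_{T\times W}$, which has Prior's operators $G$ and $H$ and a modal operator $\square$. In the functional semantics of Burrieza and de Guzm\'an \cite{BG02,BG03}, $G$ and $H$ move inside a temporal flow, and $\square$ moves along partial functions between flows. The question is which properties of these functions can be imposed by the validity of formulas. The difficulty is that $\square$ does not record which function produced a given image.

The papers \cite{BG02,BG03} treat strict linear orders. The most general answer known to us is Burrieza's Main Classification Theorem \cite[Theorem~3.7]{B26}. It covers nine properties: totality, non-totality, injectivity, surjectivity, constancy, and the weak and strict forms of monotonicity and antitonicity. It covers five order types: preorders, strict preorders, partial orders, linear orders and strict linear orders ($\PRE$, $\sPRE$, $\PO$, $\LO$, $\sLO$). Among these cases only totality and surjectivity are definable, and only over $\LO$ and $\sLO$. The outcome is the same whether $G,H$ have their standard reading or the strict one, which ignores the present instant. That paper points to lack of connectivity as an obstacle, and asks whether infinitary connectives would extend definability to connected flows.

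We strengthen this theorem in two stages. First, we replace the five order types by an arbitrary class of flows, with no assumption on the temporal relations, and give a necessary and sufficient condition for each of the nine properties (Theorem~\ref{main}). For totality and surjectivity, linearity is not necessary and connectedness is not sufficient. Both properties are definable over lattices and over rooted trees, and neither is definable over finite connected posets. The exact condition, which we call \emph{local boundedness}, lies strictly between bounded diameter and connectedness. Those two conditions turn out to characterise, respectively, definability by one formula and definability with infinite conjunctions. Together with Remark~\ref{minimal}, this answers the question on infinitary connectives.

Second, we replace the nine properties by an arbitrary elementary (first-order axiomatisable) property. Theorem~\ref{closure} characterises the definable ones over every elementary class of flows that is closed under components. The same characterisation holds for all properties, elementary or not, over locally bounded classes of finite flows.

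As to method, the main work lies in the necessity of local boundedness. Since definability by infinitary formulas may hold in this situation, a p-morphism cannot serve as a counterexample. We construct instead one frame that lacks the property, and imitate it by a different frame for each formula and valuation. Several other ingredients are borrowed. Simulating a universal modality by finitely many temporal steps is a standard device. Lemma~\ref{unions} abstracts the counterexamples in \cite[Figures~3--5]{B26}. Theorem~\ref{closure} belongs to the family of the Goldblatt--Thomason theorem \cite{GT}. Its proof adapts van Benthem's saturation argument \cite{vB93} and, for finite flows, the method of Jankov--Fine formulas (see \cite[Chapter~3]{BRV}, and \cite{BCY} for recent finite versions). What it adds is that the closure conditions concern one function at a time.

Section~\ref{sec:language} fixes the semantics and proves a comparison lemma. Section~\ref{sec:nine} classifies the nine properties, Section~\ref{sec:all} treats general properties, and Section~\ref{sec:end} lists what remains open. The Appendix contains the proof of a standard lemma.

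\section{The Language $L_{T\times W}$: Flows, Semantics and Fans}\label{sec:language}

\subsection{Flows and functions}

A \emph{flow} is a nonempty set $A$ with an arbitrary binary relation $R$. We write $x<y$ if $xRy$ and $x\ne y$, and $x\le y$ if $x<y$ or $x=y$. Two points are \emph{adjacent} if $x<y$ or $y<x$. Connectedness, components and the distance $d(x,y)\in\Nat\cup\{\infty\}$ refer to this graph, and $\diam A$ is the supremum of the distances in $A$. In particular, a disconnected flow has infinite diameter. For $n\in\Nat$ we put $N_n(x)=\{y\mid d(x,y)\le n\}$, and $N_\infty(x)$ denotes the component of $x$.

Throughout, $\Cl$ is a nonempty class of flows closed under isomorphism. A \emph{function over $\Cl$} is a partial function $f\colon A\pto B$ with nonempty domain, given with its \emph{source} $A\in\Cl$ and its \emph{target} $B\in\Cl$. A restriction of $f$ keeps this source and target. A \emph{property} $Q$ is a class of functions invariant under replacing source and target by isomorphic copies. Monotonicity of $f$ means that $x<y$ implies $f(x)\le f(y)$ for $x,y\in\Dom f$, and antitonicity that it implies $f(y)\le f(x)$. The strict forms have $<$ in place of $\le$.

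\subsection{Syntax and semantics}

The formulas of $L=L_{T\times W}$ are built from countably many variables by the Boolean connectives and $G,H,\square$, whose duals are $F,P,\lozenge$. The language $L_\infty$ also allows conjunctions and disjunctions of arbitrary sets of formulas. A formula is \emph{temporal} if it does not contain $\square$. For $n\in\Nat$, a formula \emph{of depth at most $n$} is a formula of $L$ in which $G,H,\square$ are nested at most $n$ times. A formula \emph{of depth at most $\infty$} is any formula of $L_\infty$.

\begin{definition}[cf.\ \cite{B26}]
A \emph{functional frame over $\Cl$} consists of a nonempty set of pairwise disjoint flows from $\Cl$ and a possibly empty set of functions between them, with at most one function for each ordered pair of flows. An \emph{image} of a point $x$ is its value under one of these functions. A \emph{model} is a frame with a valuation of the variables.
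\end{definition}

Let $\prec$ be $R$ under the \emph{standard reading} and $<$ under the \emph{strict reading}. Then $G\varphi$ holds at $x$ if $\varphi$ holds at all $y$ with $x\prec y$; $H\varphi$ holds at $x$ if $\varphi$ holds at all $y\prec x$; and $\square\varphi$ holds at $x$ if $\varphi$ holds at all images of $x$. One reading is fixed throughout. Unless we say otherwise, it may be either.

A formula is \emph{valid} in a frame if it holds at all points under all valuations, and \emph{satisfiable} if its negation is not valid. A flow on its own is regarded as a frame without functions. Let $\K^\Cl_Q$ be the class of frames over $\Cl$ all of whose functions have $Q$. A set $\Gamma$ of formulas \emph{defines $Q$ over $\Cl$} if the frames over $\Cl$ validating $\Gamma$ are exactly those in $\K^\Cl_Q$. We speak of $L$-definability or $L_\infty$-definability according to the language of $\Gamma$. The former is the notion used in \cite{B26}.

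We use the abbreviations
\[
E^0\varphi=\varphi,\qquad E^{n+1}\varphi=E^n\varphi\lor FE^n\varphi\lor PE^n\varphi,\qquad E^\infty\varphi=\bigvee_{n\in\Nat}E^n\varphi,
\]
and $U^n\varphi=\neg E^n\neg\varphi$. For $n\le\infty$, the formula $E^n\varphi$ holds at $x$ iff $\varphi$ holds somewhere in $N_n(x)$.

Two points of flows with valuations are \emph{$n$-equivalent} if they satisfy the same temporal formulas of depth at most $n$. When a single formula of $L$ is under discussion, we disregard the variables that do not occur in it. A \emph{p-morphism} is a map satisfying the usual forth and back conditions for $\prec$, for its converse and, in the case of frames, for the image relation. We need three standard facts (see \cite[Chapter~2]{BRV}).

\begin{itemize}
\item[(F1)] If a valuation is pulled back along a p-morphism $\pi$, then $x$ and $\pi(x)$ satisfy the same formulas of $L_\infty$. So surjective p-morphisms preserve validity.
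\item[(F2)] For $n\le\infty$, the temporal formulas of depth at most $n$ that hold at a point $x$ of a given flow depend only on the valuation on $N_n(x)$.
\item[(F3)] For finite $n$ and finitely many variables, there are finitely many $n$-equivalence classes. Each is defined by a temporal formula of $L$, called the \emph{$n$-type} of its points.
\end{itemize}

\subsection{Fans}

A \emph{fan} is a frame consisting of a flow $A$, its source, and functions $f_i\colon A\pto B_i$ whose targets are distinct from each other and from $A$. Whenever we form a fan, each target is understood to be a fresh copy of the flow named. The fan with the single function $f$ is written $\Sigma_f$.

\begin{lemma}[Comparison of fans]\label{fans}\leavevmode
\begin{enumerate}
\item A formula valid in all frames of $\K^\Cl_Q$ holds at all points of the targets of any fan over $\Cl$, under any valuation.
\item Let $n\le\infty$. Consider two models on fans with the same source $A$ and the same valuation on $A$, and let $a\in A$. Suppose that, for each $x\in N_n(a)$, every image of $x$ in either model is $n$-equivalent to an image of $x$ in the other. Then $a$ satisfies the same formulas of depth at most $n$ in both models.
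\end{enumerate}
\end{lemma}

\begin{proof}
(1) No function leaves a target $B$, so truth at its points is the same as in the frame consisting of $B$ alone. That frame belongs vacuously to $\K^\Cl_Q$.

(2) We show by induction on $\varphi$ that the models agree on $\varphi$ at $x$ whenever, for some finite $k\le n$, we have $d(a,x)\le k$ and $\varphi$ has depth at most $n-k$. Variables and Boolean connectives are immediate, and a temporal step increases $k$ by at most one. Let $\varphi=\square\psi$. At points of targets, $\psi$ is equivalent to the temporal formula obtained by replacing its outermost $\square$-subformulas by $\top$. Hence $n$-equivalent images agree on $\psi$, and the hypothesis gives the claim.
\end{proof}

\section{Definability over an Arbitrary Class of Flows}\label{sec:nine}

\begin{definition}
A \emph{bound} for $\Cl$ is a pair $(\theta,m)$, with $\theta$ a temporal formula of $L$ and $m\in\Nat$, such that every member of $\Cl$ in which $\theta$ is satisfiable has diameter at most $m$. The bound \emph{covers} those members. The class $\Cl$ is
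\begin{itemize}
\item \emph{bounded} if the diameters of its members have a common finite upper bound;
\item \emph{locally bounded} if each member is covered by some bound;
\item \emph{connected} if each member is connected.
\end{itemize}
A member covered by no bound is \emph{stretchable}.
\end{definition}

Thus $B$ is stretchable iff every temporal formula of $L$ satisfiable in $B$ is, for each $m\in\Nat$, satisfiable in a member of $\Cl$ of diameter greater than $m$. Bounded classes are locally bounded (take $\theta=\top$), and locally bounded classes are connected. None of these conditions mentions functions or the operator $\square$.

\subsection{Totality and surjectivity}

\begin{theorem}[Totality and surjectivity]\label{totsurj}
Let $\Cl$ be any class of flows, and let $Q$ be either totality or surjectivity.
\begin{enumerate}
\item $Q$ is definable over $\Cl$ by one formula of $L$ iff $\Cl$ is bounded.
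\item $Q$ is $L$-definable over $\Cl$ iff $\Cl$ is locally bounded.
\item $Q$ is $L_\infty$-definable over $\Cl$ iff $\Cl$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemmas~\ref{positive}--\ref{stretchsurj} below. Lemma~\ref{positive} gives the three implications from right to left; for (1), use a single bound $(\top,m)$. If a formula of finite depth $n$ defines $Q$, then by Lemma~\ref{distant} all members of $\Cl$ have diameter at most $2n$. This completes (1). The same lemma with $n=\infty$ completes (3), and Lemmas~\ref{stretchtot} and~\ref{stretchsurj} complete (2).
\end{proof}

For a temporal formula $\theta$, a variable $p$ not occurring in $\theta$, and $m\le\infty$, put
\begin{align*}
\Tot_{\theta,m}&:\quad \lozenge(E^m\theta\land U^mp)\to U^1\lozenge p,\\
\Surj_{\theta,m}&:\quad (E^m\theta\land\lozenge E^1p)\to E^m\lozenge p.
\end{align*}
The formula $\theta$ tests the target in the first case and the source in the second.

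\begin{lemma}[Defining formulas]\label{positive}
Let $\mathcal B$ be a set of bounds that together cover every member of $\Cl$, or let $\Cl$ be connected and $\mathcal B=\{(\top,\infty)\}$. Then the formulas $\Tot_{\theta,m}$ with $(\theta,m)\in\mathcal B$ define totality over $\Cl$, and the corresponding formulas $\Surj_{\theta,m}$ define surjectivity.
\end{lemma}

\begin{proof}
In both situations $\Cl$ is connected, and each $(\theta,m)\in\mathcal B$ has the following feature:
\begin{equation}
\text{if $\theta$ is satisfiable in $C\in\Cl$, then $N_m(c)=C$ for all $c\in C$.}\tag{$*$}
\end{equation}

\noindent\emph{Totality.} Suppose that all functions of a frame are total and that the antecedent of $\Tot_{\theta,m}$ holds at $a$. Then $E^m\theta\land U^mp$ holds at $f(a)$ for some $f\colon A\to B$. By $(*)$, $p$ holds throughout $B$. Since $f$ is total, $\lozenge p$ holds throughout $A$.

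Conversely, let a frame contain a non-total $f\colon A\pto B$. As $A$ is connected, there are adjacent points $a\in\Dom f$ and $a'\notin\Dom f$. Choose $(\theta,m)\in\mathcal B$ and a valuation making $\theta$ true somewhere in $B$, and let $p$ hold exactly on $B$. By $(*)$, the antecedent holds at $a$. But $f$ is the only function from $A$ to $B$, so $\lozenge p$ fails at $a'$, and the consequent fails at $a$.

\smallskip\noindent\emph{Surjectivity.} Suppose that all functions are surjective and that the antecedent of $\Surj_{\theta,m}$ holds at $a\in A$. Then $p$ holds at a point of the target of some function with source $A$. That point has a preimage, which satisfies $\lozenge p$ and lies in $N_m(a)$ by $(*)$.

Conversely, let a frame contain a non-surjective $f\colon A\pto B$. As $B$ is connected, some value $f(a)$ is adjacent to a point $b$ outside the range of $f$. Choose $(\theta,m)\in\mathcal B$ and a valuation making $\theta$ true somewhere in $A$, and let $p$ hold only at $b$. The antecedent holds at $a$, while $\lozenge p$ fails throughout $A$.
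\end{proof}

\begin{lemma}[Distant points]\label{distant}
Let $n\le\infty$, and suppose that some $A\in\Cl$ has points $x,y$ with $N_n(x)\cap N_n(y)=\varnothing$. Then no set of formulas of depth at most $n$ defines totality or surjectivity over $\Cl$.
\end{lemma}

\begin{proof}
For each of the two properties $Q$ we give a fan outside $\K^\Cl_Q$ that validates every formula $\varphi$ of depth at most $n$ valid in $\K^\Cl_Q$. By Lemma~\ref{fans}(1), only the points of the source need checking.

\smallskip\noindent\emph{Totality.} Take the fan with source $A$ and two functions into copies $A_1,A_2$ of $A$. The first is the non-total function $f=\{(x,x)\}$, and the second is the total constant function with value $y$. Fix a valuation. Replace $f$ by the total function $g$ with $g(x)=x$ and $g(z)=y$ for $z\ne x$, and change the valuation on $A_1\setminus N_n(x)$ so that it copies that of $A_2$. By (F2), the point $x$ of $A_1$ keeps its $n$-equivalence class, and the point $y$ of $A_1$ becomes $n$-equivalent to the point $y$ of $A_2$. The latter is an image of every point of the source in both models. So Lemma~\ref{fans}(2) applies at all points of the source. The new fan has only total functions, hence $\varphi$ holds at these points in both models.

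\smallskip\noindent\emph{Surjectivity.} Let $e\colon A\to A$ send $x$ to $y$ and fix all other points. Its range omits $x$. Fix a valuation on $\Sigma_e$ and a point $a$ of the source. The set $N_n(a)$ cannot contain both $x$ and $y$. If it omits $x$, then $e$ agrees on it with the identity. If it omits $y$, then $e$ agrees on it with the transposition of $x$ and $y$. Both maps are surjective, so $\varphi$ holds at $a$ by Lemma~\ref{fans}(2).
\end{proof}

For a set of formulas of unbounded depth, the counterexample must be chosen before the depth is known. The next two lemmas do this.

\begin{lemma}[Stretching the target]\label{stretchtot}
If $\Cl$ has a stretchable member, then totality is not $L$-definable over $\Cl$.
\end{lemma}

\begin{proof}
Let $B$ be stretchable. For each temporal formula $\tau\in L$ satisfiable in $B$ and each $m\in\Nat$, choose a member of $\Cl$ of diameter greater than $m$ in which $\tau$ is satisfiable. Let $\Cl_0$ be the set of chosen flows. Fix $A\in\Cl$ with at least two points, and fix $a_0\in A$ and $b_0\in B$. Let $\Sigma$ be the fan with source $A$ and the following functions:
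\begin{itemize}
\item the non-total function $f=\{(a_0,b_0)\}$ into $B$;
\item for each $C\in\Cl_0$ and $c\in C$, the total constant function with value $c$ into a copy $C_c$ of $C$.
\end{itemize}
Let $\varphi\in L$ have depth $n$ and be valid in all frames over $\Cl$ whose functions are total. It suffices to show that $\varphi$ is valid in $\Sigma$.

Fix a valuation $h$ on $\Sigma$, and let $\tau$ be the $n$-type of $b_0$. There is $C\in\Cl_0$ with $\diam C>4n$, together with a valuation $v$ on $C$ under which some point $b$ satisfies $\tau$. Some $c\in C$ has $d(b,c)>2n$, so $N_n(b)$ and $N_n(c)$ are disjoint. Take a new copy $C'$ of $C$. Give it the valuation $v$ on $N_n(b)$, and elsewhere the valuation that $h$ induces on $C_c$. By (F2), the point $b$ of $C'$ is $n$-equivalent to $b_0$, and the point $c$ of $C'$ is $n$-equivalent to the point $c$ of $C_c$.

Now replace $f$ and its target by the total function $g\colon A\to C'$ with
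\[
g(a_0)=b,\qquad g(z)=c\quad(z\ne a_0).
\]
All functions of the resulting fan are total, so it validates $\varphi$. The point $c$ of $C_c$ is an image of every point of $A$ in both models. Hence each point of $A$ has the same images, up to $n$-equivalence, in both. By Lemma~\ref{fans}, $\varphi$ holds everywhere in $(\Sigma,h)$.
\end{proof}

\begin{lemma}[Stretching the source]\label{stretchsurj}
If $\Cl$ has a stretchable member, then surjectivity is not $L$-definable over $\Cl$.
\end{lemma}

\begin{proof}
By Lemma~\ref{distant} with $n=\infty$, we may assume that $\Cl$ is connected. Let $A$ be stretchable. We find a non-surjective $f$ such that $\Sigma_f$ validates every $\varphi\in L$ that is valid in all frames over $\Cl$ whose functions are surjective. Below, $n$ is the depth of $\varphi$. By Lemma~\ref{fans}(1), only the points of the source need checking.

\medskip\noindent\textsc{i. $A$ has infinite diameter.}
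Since $A$ is connected, there are points $x_0,x_1,\dots$ with $d(x_0,x_i)=i$. Let $f\colon A\to A$ send each $x_i$ to $x_{i+1}$ and fix all other points. Its range omits $x_0$. Given a point $a$ of the source, choose $k>d(x_0,a)+n$. Then $x_i\notin N_n(a)$ for $i\ge k$, so $f$ agrees on $N_n(a)$ with the cyclic permutation $(x_0\ x_1\ \cdots\ x_k)$ of $A$. By Lemma~\ref{fans}(2), $\varphi$ holds at $a$ under every valuation.

\medskip\noindent\textsc{ii. $A$ has finite diameter $\delta$.}
Among the members of $\Cl$ with at least two points, choose $B$ of least cardinality. Such members exist because $A$ is stretchable. Fix $a_0\in A$ and $b_0\in B$, and let $f=\{(a_0,b_0)\}$. Suppose, for a contradiction, that $\varphi$ fails at a point of the source of $\Sigma_f$ under a valuation $h$.

Let $r$ be a new variable. Form a temporal formula $\chi$ from $\neg\varphi$ by replacing each outermost subformula $\square\psi$ by $\top$ if $\psi$ holds at $b_0$, and by $\neg r$ otherwise. Consider any $g\colon A'\pto B$, any valuation on $\Sigma_g$ that agrees with $h$ on $B$, and any $a'\in A'$ such that
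\begin{equation}
\text{on $N_n(a')$, $g$ is defined exactly where $r$ holds, and has value $b_0$ there.}\tag{$\dagger$}
\end{equation}
Each replaced subformula is then equivalent to its replacement throughout $N_n(a')$. Hence $\chi$ holds at $a'$ iff $\varphi$ fails there. Taking $g=f$, with $r$ true only at $a_0$, shows that $\chi$ is satisfiable in $A$.

Put $k=2n+2\delta+1$. The formula $U^kE^\delta\chi$ is satisfiable in $A$. Choose $m\ge 2k$, with $m\ge 2|B|$ as well if $B$ is finite. By stretchability there are $A'\in\Cl$ with $\diam A'>m$, a valuation on $A'$, and a point $z$ satisfying $U^kE^\delta\chi$. Since $A'$ is connected and has diameter greater than $2k$, some $z'$ is at distance exactly $k$ from $z$. So $\chi$ holds at points $a_1\in N_\delta(z)$ and $a_2\in N_\delta(z')$. We have $d(a_1,a_2)\ge k-2\delta>2n$, and therefore
\[
A'=\bigl(A'\setminus N_n(a_1)\bigr)\cup\bigl(A'\setminus N_n(a_2)\bigr).
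\]
One of these two sets has cardinality at least $|B|$. Indeed, if $A'$ is infinite, one of them has cardinality $|A'|$, and $|A'|\ge|B|$ by the choice of $B$. If $A'$ is finite, so is $B$, and $|A'|>m\ge 2|B|$.

Say $|A'\setminus N_n(a_i)|\ge|B|$. Define $g$ on $N_n(a_i)$ by $(\dagger)$, and let it map $A'\setminus N_n(a_i)$ onto $B$. Then $g$ is surjective, yet $\varphi$ fails at $a_i$ in $\Sigma_g$ when $B$ carries the valuation $h$. This contradicts the choice of $\varphi$.
\end{proof}

\subsection{The remaining seven properties}

\begin{lemma}[Unions]\label{unions}
Let $Q$ be $L_\infty$-definable over $\Cl$. If a function $f$ over $\Cl$ is a union of restrictions that have $Q$, then $f$ has $Q$.
\end{lemma}

\begin{proof}
The fan formed by these restrictions, each with its own copy of the target, lies in $\K^\Cl_Q$. Identifying the copies is a surjective p-morphism onto $\Sigma_f$. By (F1), $\Sigma_f$ validates the formulas that define $Q$.
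\end{proof}

Call $\Cl$ \emph{punctual} if all its members have one point, \emph{edgeless} if no member has adjacent points, and \emph{full} if $x<y$ holds for all distinct points $x,y$ of every member.

\begin{theorem}[Degenerate cases]\label{seven}
Let $\Cl$ be any class of flows.
\begin{enumerate}
\item Each of non-totality, injectivity and constancy is $L_\infty$-definable over $\Cl$ iff $\Cl$ is punctual.
\item Each of strict monotonicity and strict antitonicity is $L_\infty$-definable over $\Cl$ iff $\Cl$ is edgeless.
\item Each of monotonicity and antitonicity is $L_\infty$-definable over $\Cl$ iff $\Cl$ is edgeless or full.
\end{enumerate}
In the positive cases, $\square\bot$ defines non-totality and $\top$ defines the other properties.
\end{theorem}

\begin{proof}
Over a punctual class all functions are total, so non-totality is defined by $\square\bot$, which says that there are no functions. If $A\in\Cl$ has at least two points, its identity map is a union of non-total restrictions, and Lemma~\ref{unions} rules out definability.

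The other six properties hold of every function with a one-point domain. By Lemma~\ref{unions}, such a property is definable iff all functions over $\Cl$ have it. We determine when this happens. In each item the stated condition is clearly sufficient.

If $A\in\Cl$ has at least two points, a total constant map on $A$ is not injective and the identity is not constant. If $x<y$ in some member, a total constant map on that member is neither strictly increasing nor strictly decreasing. Suppose in addition that some member has distinct points $u,v$ with $u\not<v$. Then $\{(x,u),(y,v)\}$ is not increasing, and $\{(x,v),(y,u)\}$ is not decreasing.
\end{proof}

Theorems~\ref{totsurj} and~\ref{seven} combine into our main result.

\begin{theorem}[Classification over all classes of flows]\label{main}
Let $\Cl$ be any class of flows, fix either reading, and let $Q$ be one of the nine properties. Then $Q$ is definable over $\Cl$ by one formula of $L$, by a set of formulas of $L$, or in $L_\infty$, if and only if $\Cl$ satisfies the corresponding condition in Table~\ref{table}.
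\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Necessary and sufficient conditions on $\Cl$.}\label{table}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Property}&\textbf{One formula of $L$}&\textbf{Set of formulas of $L$}&$L_\infty$\\
\midrule
Totality&bounded&locally bounded&connected\\
Surjectivity&bounded&locally bounded&connected\\
Non-totality&punctual&punctual&punctual\\
Injectivity&punctual&punctual&punctual\\
Constancy&punctual&punctual&punctual\\
Monotonicity&edgeless or full&edgeless or full&edgeless or full\\
Antitonicity&edgeless or full&edgeless or full&edgeless or full\\
Strict monotonicity&edgeless&edgeless&edgeless\\
Strict antitonicity&edgeless&edgeless&edgeless\\
\bottomrule
\end{tabular}
\end{table}

A class of flows is \emph{elementary} if it is axiomatised by a set of first-order sentences about $R$.

\begin{corollary}\label{elementary}
Over an elementary class $\Cl$, each of totality and surjectivity is $L$-definable iff $\Cl$ is connected. In that case one formula in one variable suffices.
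\end{corollary}

\begin{proof}
Each condition $d(x,y)>m$ is first-order. By compactness, an elementary class that is not bounded has a disconnected member. Apply Theorem~\ref{totsurj}, and Lemma~\ref{positive} with $\theta=\top$.
\end{proof}

This recovers \cite[Theorem~3.7]{B26}: linear orders have diameter at most $1$, the other three order types have disconnected members, and none of the five is punctual, edgeless or full. It also gives positive results for non-linear orders. Directed orders, lattices and rooted trees have diameter at most $2$, so $\Tot_{\top,2}$ and $\Surj_{\top,2}$ define totality and surjectivity over each of these classes.

\subsection{Separating the conditions and the readings}

By (F1), a member of $\Cl$ is stretchable whenever it is a p-morphic image of members of arbitrarily large diameter.

\begin{example}[Connected but not locally bounded]
For $k\ge1$, let $Z_k$ be the poset $a_0<b_1>a_1<\dots<b_k>a_k$, which has diameter $2k$. Sending each $a_i$ to $0$ and each $b_i$ to $1$ is a p-morphism onto the chain $0<1$, under either reading. So over the finite connected posets, and over all connected posets, totality and surjectivity are $L_\infty$-definable but not $L$-definable.
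\end{example}

\begin{example}[Dependence on the reading]
Let $D_0$ be the one-point poset. For $k\ge1$, obtain the poset $D_k$ from $Z_k$ by replacing each edge by a chain of $k+1$ points with the same endpoints. Its diameter is finite and at least $2k$. Let $\Cl$ consist of the copies of $D_0,D_1,\dots$, with their reflexive orders.

Under the strict reading, $H\bot\land F^k\top\land\neg F^{k+1}\top$ is satisfiable in $D_j$ iff $j=k$. So $\Cl$ is locally bounded but not bounded. Totality and surjectivity are therefore $L$-definable, although not by finitely many formulas. Under the standard reading, $D_0$ is a p-morphic image of every $D_k$, and neither property is $L$-definable. Thus the agreement of the two readings found in \cite{B26} does not extend to all classes of posets.
\end{example}

\begin{remark}[Minimal frames]\label{minimal}
The question on infinitary connectives in \cite[Section~5]{B26} also concerns \emph{minimal} frames, which have at most two flows and one function. It asks about totality, surjectivity, non-totality, constancy and injectivity. Within the minimal frames over a connected class, the first two are defined by the formulas of Lemma~\ref{positive}. Since $E^\infty$ and $U^\infty$ range over a whole flow, $E^\infty\square\bot$ defines non-totality and $\lozenge p\to U^\infty\square p$ defines constancy.

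Injectivity is not $L_\infty$-definable even within the minimal frames over connected posets. Take $\Sigma_f$ for the identity map $f$ of the poset $x<t>y$, and identify $x$ with $y$ in the target. This is a surjective p-morphism onto a minimal frame with a non-injective function.
\end{remark}

\section{Beyond the Nine Properties}\label{sec:all}

Lemma~\ref{unions} gives a necessary condition for the definability of any property. We now strengthen it to obtain conditions that, under suitable hypotheses, are also sufficient. In this section $\Cl$ is \emph{closed under components}: every component of a member is a member. All five order types, and all connected classes, have this feature. A property is \emph{elementary} if it is axiomatised by first-order sentences about the two-sorted structure formed by the source, the target and the graph of the function. The nine properties are elementary.

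\subsection{Pieces and assembled functions}

A \emph{piece} of $f\colon A\pto B$ is a nonempty set $f\cap(A_0\times B_0)$, where $A_0$ and $B_0$ are components of $A$ and $B$. We regard it as a function with source $A_0$ and target $B_0$.

The \emph{ultrafilter extension} $\ue A$ is the set of ultrafilters on $A$, with $u\prec v$ iff for all $X\in u$ and $Y\in v$ there are $x\in X$ and $y\in Y$ with $x\prec y$. Formulas and p-morphisms refer to this relation under either reading. For finite $A$ we identify $\ue A$ with $A$. A function $f\colon A\pto B$ extends to $\fue\colon\ue A\pto\ue B$, which is defined at $u$ iff $\Dom f\in u$, and then
\[
\fue(u)=\{Y\subseteq B\mid f^{-1}(Y)\in u\}.
\]
The structures $\ue A$ and $\ue B$, linked by $\fue$, form the usual ultrafilter extension $\ue\Sigma_f$. We use its basic feature \cite[Section~2.5]{BRV}:
\begin{itemize}
\item[(F4)] For each valuation on $\Sigma_f$ there is a valuation on $\ue\Sigma_f$ under which each principal ultrafilter satisfies the same formulas of $L$ as the point that generates it.
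\end{itemize}

\begin{definition}\label{assembled}
A function $f\colon A\pto B$ between connected members of $\Cl$ is \emph{assembled from $Q$} if there are $A'\in\Cl$ and a p-morphism $\pi\colon A'\to\ue A$ such that:
\begin{enumerate}
\item the range of $\pi$ contains all principal ultrafilters;
\item for each $x\in A'$ with $\Dom f\in\pi(x)$, there are a function $g\colon A'\pto B'$ over $\Cl$ that has $Q$ and is defined at $x$, and a p-morphism $\rho\colon B'\to\ue B$, such that $\fue(\pi(z))$ is defined and equals $\rho(g(z))$ for all $z\in\Dom g$.
\end{enumerate}
\end{definition}

The p-morphisms will come from the following standard construction. Given a flow $C$, take a variable $s_X$ for each $X\subseteq C$. Using uncountably many variables is harmless, since each formula contains finitely many. Let $FX$ and $PX$ be the sets of points of $C$ with a $\prec$-successor, respectively a $\prec$-predecessor, in $X$. Let $\Diag(C)$ consist of the formulas
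\[
s_C,\quad s_{C\setminus X}\leftrightarrow\neg s_X,\quad s_{X\cap Y}\leftrightarrow(s_X\land s_Y),\quad s_{FX}\leftrightarrow Fs_X,\quad s_{PX}\leftrightarrow Ps_X
\]
for $X,Y\subseteq C$. They hold throughout $C$ when each $s_X$ is interpreted as $X$.

\begin{lemma}[Diagrams]\label{diagram}
Let $\Diag(C)$ hold throughout a component $D$ of a flow in some model. If $C$ is finite, or the model is $\omega$-saturated as a first-order structure, then $x\mapsto\{X\subseteq C\mid x\models s_X\}$ is a p-morphism from $D$ to $\ue C$.
\end{lemma}

The proof is in the Appendix.

\subsection{The characterisation}

\begin{theorem}[Definable properties]\label{closure}
Let $\Cl$ be closed under components. Every property $Q$ that is $L$-definable over $\Cl$ satisfies the following conditions.
\begin{itemize}
\item[\textup{(C1)}] A function over $\Cl$ has $Q$ iff all its pieces have $Q$.
\item[\textup{(C2)}] Every function between connected members of $\Cl$ that is assembled from $Q$ has $Q$.
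\end{itemize}
Conversely, \textup{(C1)} and \textup{(C2)} imply that $Q$ is $L$-definable over $\Cl$ in each of these cases:
\begin{itemize}
\item[\textup{(a)}] $\Cl$ and $Q$ are elementary;
\item[\textup{(b)}] $\Cl$ is a locally bounded class of finite flows, and $Q$ is arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
To \emph{split} a frame is to replace its flows by their components and its functions by their pieces. The result is again a frame over $\Cl$. It has the same points, the same relation $\prec$ and the same images, so it validates the same formulas.

\medskip\noindent\textsc{i. Necessity.}
Let $\Gamma\subseteq L$ define $Q$. Splitting $\Sigma_f$ gives (C1).

For (C2), let $f$ be assembled from $Q$. For each $x$ as in Definition~\ref{assembled}(2), choose $g_x$ and $\rho_x$. The fan $\Sigma'$ with source $A'$ and the functions $g_x$ lies in $\K^\Cl_Q$. The maps $\pi$ and $\rho_x$ together form a p-morphism from $\Sigma'$ to $\ue\Sigma_f$. Indeed, the forth condition for images is the equation in Definition~\ref{assembled}(2), and the back condition at $x$ is witnessed by $g_x(x)$. By (F1), $\Gamma$ holds at all points in the range of $\pi$, under every valuation on $\ue\Sigma_f$. By (F4), it holds throughout the source of $\Sigma_f$ under every valuation. Lemma~\ref{fans}(1) covers the target. So $\Sigma_f$ validates $\Gamma$, and $f$ has $Q$.

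\medskip\noindent\textsc{ii. Sufficiency.}
Let $\Gamma$ be the set of all formulas of $L$ valid in $\K^\Cl_Q$, and let $\Sigma$ be a frame over $\Cl$ validating $\Gamma$. Every formula satisfiable in $\Sigma$ is then satisfiable in a member of $\K^\Cl_Q$. We must show that each function $f\colon A\pto B$ of $\Sigma$ has $Q$. By splitting and (C1), we may assume that all flows of $\Sigma$ are connected. By (C2), it suffices to assemble $f$ from $Q$.

Write $\Diag(A)$ in variables $p_X$ and $\Diag(B)$ in different variables $q_Y$. In $\Sigma$, let $p_X$ hold exactly on $X$ and $q_Y$ exactly on $Y$. Since $f$ is the only function from $A$ to $B$, the set
\[
\Delta=\Diag(A)\cup\{\lozenge q_Y\leftrightarrow p_{f^{-1}(Y)}\mid Y\subseteq B\}
\]
holds throughout $A$. Fix $a\in A$. We claim that some model on a frame in $\K^\Cl_Q$, $\omega$-saturated in case (a), has a point $a'$ with component $A'$ such that:
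\begin{itemize}
\item[(i)] $p_{\{a\}}$ holds at $a'$, and $\Delta$ holds throughout $A'$;
\item[(ii)] if an image $y$ of a point of $A'$ satisfies $q_B$, then $\Diag(B)$ holds throughout the component of $y$.
\end{itemize}

\noindent\emph{Case} (a). Regard a frame as a first-order structure with three relations: membership of the same flow, the union of the relations $R$, and the image relation. The function from one flow to another is the restriction of the image relation to that pair of flows, when this restriction is nonempty. Relativising the axioms of $\Cl$ to single flows, and those of $Q$ to such pairs, shows that $\K^\Cl_Q$ is elementary. In $\Sigma$, the point $a$ satisfies all the formulas
\[
p_{\{a\}},\qquad U^k\alpha,\qquad U^k\square(q_B\to U^l\beta)
\qquad(k,l\in\Nat,\ \alpha\in\Delta,\ \beta\in\Diag(B)).
\]
Each finite set of them is therefore satisfiable in $\K^\Cl_Q$. By compactness, all of them hold at a point $a'$ of a model on a frame in $\K^\Cl_Q$. Pass to an $\omega$-saturated elementary extension. The displayed formulas give (i) and (ii).

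\smallskip\noindent\emph{Case} (b). Now $\Delta$ and $\Diag(B)$ are finite. Let $\alpha$ and $\beta$ be their conjunctions. Choose bounds $(\theta_A,m)$ and $(\theta_B,m)$ covering $A$ and $B$, with a common $m$ and with disjoint sets of new variables. The formula
\[
p_{\{a\}}\land E^m\theta_A\land U^m\bigl(\alpha\land\square(q_B\to(E^m\theta_B\land U^m\beta))\bigr)
\]
is satisfiable in $\Sigma$ at $a$. So it is satisfiable at a point $a'$ of a frame in $\K^\Cl_Q$. By the definition of a bound, the flow of $a'$ has diameter at most $m$, and so does the flow of each $y$ as in (ii). This gives (i) and (ii), and the claim is proved.

\smallskip
In both cases $A'\in\Cl$, and Lemma~\ref{diagram} yields a p-morphism $\pi\colon A'\to\ue A$. The ultrafilter $\pi(a')$ is principal. Since $A$ is connected, any two principal ultrafilters are joined by finitely many steps along $\prec$ and its converse. By the back conditions, the range of $\pi$ contains them all.

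Let $x\in A'$ and $\Dom f\in\pi(x)$. By $\Delta$, the point $x$ satisfies $\lozenge q_B$. So some function $g_0$ of the model sends $x$ to a point satisfying $q_B$. Let $B'$ be the component of that point, and let $g\colon A'\pto B'$ be the corresponding piece of $g_0$. It is defined at $x$, and it has $Q$ by (C1). By (ii), Lemma~\ref{diagram} yields a p-morphism $\rho\colon B'\to\ue B$.

Finally, let $z\in\Dom g$. If $Y\in\rho(g(z))$, then $z$ satisfies $\lozenge q_Y$, so $f^{-1}(Y)\in\pi(z)$ by $\Delta$. The case $Y=B$ shows that $\fue(\pi(z))$ is defined, and the general case that it includes $\rho(g(z))$. Both are ultrafilters, so they are equal. Thus $f$ is assembled from $Q$.
\end{proof}

\subsection{Consequences}

Call a property \emph{order-free} if it depends only on the graph of the function and the underlying sets of its source and target. Five of the nine properties are order-free. Their undefinability over the three non-linear order types is an instance of a general fact.

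\begin{corollary}
Over each of $\PRE$, $\sPRE$ and $\PO$, an $L$-definable order-free property holds of all functions or of none.
\end{corollary}

\begin{proof}
Reordering the source and target of $f$ as antichains does not affect the property. Every piece is then a copy of the unique function between one-point flows of the given order type. By (C1), $f$ has the property iff that one function has it.
\end{proof}

\begin{corollary}
An arbitrary property $Q$ is $L$-definable over the finite strict linear orders iff every function between such orders that is a union of restrictions with $Q$ itself has $Q$.
\end{corollary}

\begin{proof}
The class is bounded, and (C1) is vacuous. A p-morphism between strict linear orders is injective by the forth condition and surjective by the back conditions, so it is an isomorphism. Hence a function is assembled from $Q$ iff it is a union of restrictions with $Q$. Apply Theorem~\ref{closure}.
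\end{proof}

\begin{example}
Over all of $\sLO$, closure under unions is not sufficient, so the ultrafilters in (C2) cannot be omitted. Non-injectivity is elementary and closed under unions. Let $f$ be the identity map of $(\Nat,<)$, and let $\varphi\in L$ have depth $n$ and be valid in all frames over $\sLO$ whose functions are non-injective. Under any valuation on $\Sigma_f$, two distinct points $b,b'$ of the target are $n$-equivalent, by (F3). Changing the value $b'$ to $b$ makes $f$ non-injective. By Lemma~\ref{fans}, $\Sigma_f$ validates $\varphi$. So non-injectivity is not $L$-definable over $\sLO$.
\end{example}

Lastly, the hypothesis in case (b) is the best possible for connected classes of finite flows.

\begin{corollary}
Let $\Cl$ be a connected class of finite flows. Conditions \textup{(C1)} and \textup{(C2)} characterise the properties that are $L$-definable over $\Cl$ iff $\Cl$ is locally bounded.
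\end{corollary}

\begin{proof}
One direction is Theorem~\ref{closure}. For the other, it suffices by Theorem~\ref{totsurj} to check that totality satisfies both conditions. Condition (C1) is vacuous. Let $f\colon A\pto B$ be assembled from totality. Then $\pi$ maps $A'$ onto $A$, so some $x$ has $\pi(x)\in\Dom f$. The corresponding $g$ is total, so $f(\pi(z))$ is defined for all $z\in A'$. Hence $f$ is total.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

For frames with arbitrarily many functions, Theorem~\ref{main} settles the definability of the nine properties over every class of flows. Seven of them fail, outside degenerate classes, because the language cannot prevent a function from being divided among copies of its target. Totality and surjectivity are $L$-definable precisely when temporal formulas can certify that a whole flow is within finite reach. Theorem~\ref{closure} extends the analysis to all elementary properties over elementary classes closed under components.

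Two questions are left open. The frame in Lemma~\ref{stretchtot} has infinitely many functions, and we do not know the exact criterion for totality when their number has a fixed finite bound of at least two. We also have no converse to the first part of Theorem~\ref{closure} for non-elementary properties of functions between infinite flows.

\appendix
\section*{Appendix: Proof of Lemma~\ref{diagram}}

Put $\sigma(x)=\{X\subseteq C\mid x\models s_X\}$ for $x\in D$. The first three kinds of formula in $\Diag(C)$ make $\sigma(x)$ an ultrafilter.

\smallskip\noindent\emph{Forth.} Let $x\prec y$, $X\in\sigma(x)$ and $Y\in\sigma(y)$. Then $x$ satisfies $Fs_Y$, so $FY\in\sigma(x)$, and $X\cap FY\ne\varnothing$. Hence $\sigma(x)\prec\sigma(y)$.

\smallskip\noindent\emph{Back.} Let $\sigma(x)\prec v$ and $Y\in v$. No point of $C\setminus FY$ has a successor in $Y$, so $C\setminus FY\notin\sigma(x)$. Thus $FY\in\sigma(x)$, and some successor of $x$ satisfies $s_Y$. As $v$ is closed under finite intersections, any finitely many of the variables $s_Y$ with $Y\in v$ hold together at a successor of $x$. By finiteness of $C$, or by $\omega$-saturation, all of them hold at a single successor $y$. Then $v\subseteq\sigma(y)$, and so $v=\sigma(y)$. The argument for predecessors is the same, with $P$ in place of $F$.\qed

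\begin{thebibliography}{9}

\bibitem{vB93}
J.~van Benthem.
Modal frame classes revisited.
\emph{Fundamenta Informaticae} 18 (1993), 307--317.

\bibitem{BCY}
J.~van Benthem, B.~ten Cate and X.~Yang.
When do modal definability and preservation theorems transfer to the finite?
arXiv:2603.12171, 2026.

\bibitem{BRV}
P.~Blackburn, M.~de Rijke and Y.~Venema.
\emph{Modal Logic}.
Cambridge University Press, 2001.

\bibitem{B26}
A.~Burrieza.
Definability of functional properties in the basic modal-temporal language over ordered frames.
arXiv:2607.01110, 2026.

\bibitem{BG02}
A.~Burrieza and I.~P.~de Guzm\'an.
A temporal $\times$ modal approach to the definability of properties of functions.
In \emph{Frontiers of Combining Systems (FroCoS 2002)}, Springer, 2002.

\bibitem{BG03}
A.~Burrieza and I.~P.~de Guzm\'an.
A functional approach for temporal $\times$ modal logics.
\emph{Acta Informatica} 39 (2003), 71--96.

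\bibitem{GT}
R.~I.~Goldblatt and S.~K.~Thomason.
Axiomatic classes in propositional modal logic.
In \emph{Algebra and Logic}, Lecture Notes in Mathematics 450, Springer, 1975, 163--173.

\end{thebibliography}

\end{document}
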